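# An Averaging Proof of the Group-Merge Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Li proved that their algorithm Group-Merge, given strings with a common superstring of length $n$, finds a superstring of length $O(n\log n)$, and that the bound survives when some strings are forbidden. Both their proof and its textbook version cut an optimal superstring into groups and compare the algorithm with the resulting cover.

We prove the same theorem, for the same algorithm, without constructing groups or a cover. Order the strings as they occur in the optimal superstring, and let $k$ be half the average number of strings covering a position, rounded down. A comparison of two sums shows that some string has a long overlap with its $k$th successor. This one pair is all the analysis needs. The sample bound of Jiang and Li for learning a string follows as before.

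**Key words:** Shortest Common Superstring, Group-Merge, Forbidden Strings, Averaging, String Learning.

## 1 Introduction

Shot-gun sequencing reads many short fragments of a DNA molecule and leaves it to a program to assemble them. Jiang and Li [6], extending Li [8], modeled this task as learning a string from its substrings (positive examples) and from strings known not to occur in it (negative examples). Their model raises two questions:

(a) How can one efficiently assemble the positive examples into something short without creating a negative example?

(b) How many random examples are needed before the assembly classifies new strings reliably?

Their main theorem answers (a): the algorithm Group-Merge achieves length $O(n\log n)$, where $n$ is the optimal length. A counting argument then answers (b).

We give a simpler proof of this theorem. Each iteration of Group-Merge chooses the merge of two strings that is cheapest relative to the total length of the strings it contains. It therefore suffices to exhibit *one* cheap merge among the strings that remain. We find it by averaging over the pairs $(s_i,s_{i+k})$ for a single value of $k$. This step, the proof of Lemma 2, is our contribution. The algorithm and the theorem come from [6, 8], and the closing harmonic sum is the usual one for greedy covering [3, 7, 9, 13].

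Section 2 reviews the earlier proofs and gives the new one, which relies on no outside result. Section 3 derives the answer to (b). Section 4 discusses the scope of the argument.

## 2 Approximating a Shortest Common Superstring

### 2.1 The Problem and the Earlier Proofs

A *superstring* of a finite set $S$ of nonempty strings, over any alphabet, is a string containing every member of $S$ as a substring. Finding a shortest one is NP-hard [4]. In the generalized problem we are also given *forbidden strings*. We call a string *admissible* if it contains none of them, and we assume that $S$ has an admissible superstring.

The analysis of Group-Merge in [6] has four steps:

1. Partition the strings into groups by scanning an optimal superstring.
2. Show that one merge per group covers $S$, with total length at most $2n$.
3. Show that a group can still be covered by one merge after arbitrary deletions.
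4. Bound the length charged to each group by a harmonic sum, following Chvátal [3].

The simplest earlier treatment we know is in Vazirani's book [13, Section 2.3]. It keeps the partition and the factor-two lemma, sets up a weighted set cover instance, and applies the greedy set cover theorem. It analyzes a variant of Group-Merge that counts the covered strings and may merge strings that are already covered.

Our proof replaces the first three steps by one averaging argument. In the fourth it keeps track of a single number, the total length of the remaining strings.

**A Historical Note.** Without forbidden strings, better ratios are known. Blum, Jiang, Li, Tromp and Yannakakis [1] obtained ratio 3, and a recent preprint [10] gives ratio 2. These results concern other algorithms and do not treat forbidden strings, so they do not imply Theorem 1. The problem with forbidden strings is studied further in [5, 14].

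**Notation:** We write $|s|$ for the length of a string, $|S|$ for the cardinality of a set, and $\|S\|=\sum_{s\in S}|s|$. We put $H(j)=1+\frac12+\cdots+\frac1j$ and $H(0)=0$.

### 2.2 The Algorithm and Its Analysis

As in [6], the input is taken to be *substring-free*: any member contained in another member is discarded beforehand. This does not change the superstrings of $S$.

A *merge* of $s$ and $s'$ is a string $uvw$ with $s=uv$ and $s'=vw$. The overlap $v$ need not be the longest possible, and any of $u,v,w$ may be empty. We allow $s=s'$, so each string is a merge of itself with itself. For a merge $x$ of strings in the current set $S$, let $A(x)$ be the set of members of $S$ that are substrings of $x$, and let

$$cost(x)=\frac{|x|}{\|A(x)\|}.$$

**Group-Merge** [6]: Input: $S$.

(0) Set $T:=\emptyset$.

(1) Among the admissible merges of strings $s,s'\in S$, choose a merge $x$ of least cost.

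(2) Add $x$ to $T$ and remove $A(x)$ from $S$.

(3) If $S\ne\emptyset$, return to (1).

(4) If $T$ has just one member, output it. Otherwise start again with $S:=T$.

We call steps (0)–(3) a *pass*. After a pass, every input string is a substring of a member of $T$. When forbidden strings are present, the algorithm stops after the first pass and outputs the set $T$, as in [6, Section 4.1]. If a new separator symbol is available, these strings can be joined into one admissible string of length at most $2\|T\|$.

Ties in step (1) go to merges with $s\neq s'$. This serves only to make step (4) terminate. A merge with $|A(x)|=1$ costs at least 1, while a concatenation of two distinct strings costs at most 1. So, with nothing forbidden, each pass on two or more strings reduces their number.

**Theorem 1** (Jiang and Li [6]) *If $S$ has a superstring of length $n$, then* **Group-Merge** *outputs a superstring of length at most $6nH(n^2)=O(n\log n)$. If there are forbidden strings and $S$ has an admissible superstring of length $n$, then the output set satisfies $\|T\|\le 6nH(n^2)$.*

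**Proof.** Let $t$ be an admissible superstring of length $n$. We first find one cheap merge inside $t$.

**Lemma 2** *Let $S$ be any nonempty substring-free set of nonempty substrings of $t$, and let $W=\|S\|$. Then some substring $x$ of $t$ is a merge of strings in $S$ and has $cost(x)\le 6n/W$.*

**Proof.** Fix an occurrence in $t$ of each string of $S$, and number the strings $s_1,\dots,s_m$ from left to right. Let $s_i$ occupy positions $a_i+1,\dots,b_i$. No occurrence contains another, so

$$0\le a_1<\cdots<a_m<n \qquad\text{and}\qquad 0<b_1<\cdots<b_m\le n .$$

Put $k=\lfloor W/(2n)\rfloor$. Since $W\le mn$, we have $k<m$. Consider the two sums

$$\sum_{i=1}^{m-k}(b_{i+k}-a_i)\qquad\text{and}\qquad\sum_{i=1}^{m-k}(b_i-a_{i+k}).$$

Each is obtained from $W=\sum_i b_i-\sum_i a_i$ by omitting $k$ of the $b$'s and $k$ of the $a$'s. These numbers lie in $[0,n]$, so each sum is within $kn\le W/2$ of $W$. The first sum is therefore at most three times the second, and for some $i$,

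$$b_{i+k}-a_i\;\le\;3\,(b_i-a_{i+k}).$$

Let $x$ be the substring of $t$ in positions $a_i+1,\dots,b_{i+k}$. The inequality says that the occurrences of $s_i$ and $s_{i+k}$ overlap in at least $|x|/3>0$ positions. Thus $x$ is a merge of these two strings. Each of the $k+1$ strings $s_i,\dots,s_{i+k}$ lies inside $x$ and contains the overlap (see Figure 1). Hence $\|A(x)\|\ge (k+1)|x|/3$, and

$$cost(x)\le\frac{3}{k+1}\le\frac{6n}{W}.\qquad\square$$

```
s(i+k)               |**************|************
  ...            ****|**************|*******
s(i+1)       ********|**************|***
s(i)     ************|**************|
                      <--overlap--->
         <------------------ x ----------------->
```

Figure 1: A string, its $k$th successor, and the strings between them.

Now consider an iteration of the first pass that lowers $\|S\|$ from $W$ to $W'$. The current set is a subset of the input, so Lemma 2 applies to it. The merge provided by the lemma is admissible because it is a substring of $t$. The merge chosen by the algorithm therefore costs at most $6n/W$, and its length is at most

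$$6n\,\frac{W-W'}{W}\;\le\;6n\bigl(H(W)-H(W')\bigr).$$

The input has total length at most $n^2$, since its members start at distinct positions of $t$. Summing over the iterations gives $\|T\|\le 6nH(n^2)$ after the first pass.

Later passes, if any, cannot increase the total length, because every single string is itself a merge of cost at most 1. $\square$

**Remark 1.** The left-to-right ordering is standard [11, 12]. For $k=1$, our estimate for the second sum is the familiar fact that consecutive strings overlap by at least $\|S\|-n$ in total. The new step is to use the same cancellation at distance $k=\lfloor\|S\|/(2n)\rfloor$ and to compare it with the first sum.

**Remark 2.** The proof of Lemma 2 gives cost at most $3/(k+1)\le 3/\lceil W/(2n)\rceil$. Summing this bound instead yields

$$\|T\|\;\le\;\sum_{j=1}^{\|S\|}\frac{3}{\lceil j/(2n)\rceil}\;\le\;6n\,H\!\left(\left\lceil\frac{\|S\|}{2n}\right\rceil\right).$$

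If the input strings have length at most $L$, then $\|S\|\le nL$, and so $\|T\|\le 6nH(L)$. In particular, $\|T\|\le 6nH(n)$ always holds.

## 3 Learning a String

For completeness we derive the sample bound of [6, Theorem 6]. The argument is that of Jiang and Li, with the Occam's razor step of Blumer, Ehrenfeucht, Haussler and Warmuth [2] written out.

The target is a string $c$ of length $n\ge2$. Positive examples are drawn independently from an unknown distribution $D^+$ on the substrings of $c$, and negative examples from an unknown distribution $D^-$ on the other strings. A *hypothesis* is a finite set of strings, and it accepts exactly the substrings of its members.

Let $l>0$ be the expected length of a positive example. The assumption in [6] is that these lengths deviate from $l$ by much less than $l$. We use only that they are at least $l/2$.

**Theorem 3** (Jiang and Li [6]) *For $0<\epsilon,\delta<1$, a sample of*

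$$O\!\left(\frac{n\log^2 n}{l\epsilon}+\frac1\epsilon\log\frac1\delta\right)$$

*examples suffices to compute in polynomial time a hypothesis that, with probability greater than $1-\delta$, has error less than $\epsilon$ under both $D^+$ and $D^-$.*

**Proof.** Draw $N$ examples of each kind. Make the set of positive examples substring-free, and run one pass of **Group-Merge** on it with the negative examples forbidden. This takes polynomial time, since an ordered pair of strings has at most $n+1$ merges. The output $T$ classifies every example correctly.

The target $c$ is an admissible superstring, and every member of $T$ has length at least $l/2$. By Theorem 1,

$$|T|\le K:=\lfloor 12nH(n^2)/l\rfloor .$$

Each member $uvw$ of $T$ is the concatenation of two substrings of $c$, namely $uv$ and $w$. The string $c$ has at most $(n+1)^2$ substrings, including the empty one. So $T$ belongs to a family of at most $(n+1)^{4K}$ hypotheses that does not depend on the sample.

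A fixed hypothesis with error at least $\epsilon$ under $D^+$ or $D^-$ classifies the whole sample correctly with probability at most $(1-\epsilon)^N\le e^{-\epsilon N}$. By the union bound, the failure probability is less than $\delta$ as soon as

$$N>\frac{4K\ln(n+1)+\ln(1/\delta)}{\epsilon}.$$

This is the stated bound. $\square$

## 4 Concluding Remarks and an Open Question

The order of growth in Theorem 1 cannot be improved, since Group-Merge can produce a superstring of length $\Omega(n\log n)$ [6, Section 2.3]. Averaging does give a larger constant than grouping. The proof in [6] yields $2nH(n^2)$, or about $4n\ln n$, while Remark 2 yields about $6n\ln n$.

On the other hand, the merge found in Lemma 2 has an overlap of at least a third of its length. The bound on the first pass therefore also holds if the algorithm rejects all merges with a smaller overlap, which is a natural precaution in sequencing.

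Our argument uses the fact that Group-Merge weighs a string by the length of its occurrence. We make no claim about two variants also discussed in [6]: Khuller's version, in which all strings have equal weight, and the version that allows matching errors. It would be interesting to know whether a single averaging step can handle them too.
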